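# Exact Orders of Sensitivity for Ideal Chemical Equilibrium Problems with a Unique Solution

Claude

*Autonomous unpublished manuscript*

## PREFACE

Bigelow and Shapiro showed how to differentiate an ideal chemical equilibrium when it is unique and every species is present. A liquid at its bubble point does not meet the second condition, and its equilibrium may have no derivative. For instance, let a solute be on the verge of dissociating into two insoluble gases. Adding $t$ moles of one of them can release about $t^{2/3}$ moles of gas. This report explains where such powers come from and how to calculate them.

## SUMMARY

Ideal chemical equilibrium problems with bounded feasible sets and a unique solution are considered. No positivity, strict complementarity, or uniqueness of multipliers is assumed.

Along every ray $b+td$ of mass balances that makes no new species feasible, the solution is shown to move by the exact order $t^\beta$, where $\beta$ is one of $1,\ 2/3,\ 4/7,\ 8/15,\dots$. A rule that selects $\beta$ is given, together with a convex program for the leading change in the mole fractions of the phases present.

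The exact worst-case exponent under all small changes in the mass balances and free-energy constants is also found. It is computed from the unperturbed solution and a multiplier by linear programming.

## CONTENTS

I. Introduction
II. The Order of the Response, Motivation
III. Proof of the Results of Section II
IV. Arbitrary Changes in the Data
V. The Exponents That Occur
Appendix: Levels and Multipliers
References

## I. INTRODUCTION

Let $n$ species be partitioned into phases $\varphi$. Let $x_j$ be the amount of species $j$, and put $\bar x_\varphi=\sum_{j\in\varphi}x_j$. The ideal chemical equilibrium problem is

$$\text{Min } f(x)=\sum_\varphi\sum_{j\in\varphi}x_j\Big(c_j+\log\frac{x_j}{\bar x_\varphi}\Big),\qquad \text{s.t. } Ax=b,\quad x\ge0, \tag{1}$$

with $f$ extended by continuity to the boundary. The real $m\times n$ matrix $A$ has rank $m$ and columns $a_j$. **Throughout, the feasible set is bounded, $b\ne0$, and (1) has exactly one solution $x^*$.** The perturbed problems need not have unique solutions.

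The initial amounts enter through $b$, and temperature and pressure through $c$. Section V of Ref. 1 computes derivatives with respect to these data when $x^*>0$. We ask what takes the place of the derivative when $x^*$ has zero components. The answer is a fractional power. Its exponent is governed by the phases that are absent but on the point of appearing.

In Sec. II we sort these phases into levels and derive the exponent informally, for perturbations that make no new species feasible. Section III gives the proof (Theorem 4). Section IV finds the exact worst-case exponent for all perturbations of $b$ and $c$ (Theorem 5). Section V determines which exponents occur. The Appendix contains the facts about levels used in Secs. II–IV.

Existence and the mass-action laws for (1) are treated in Ref. 2, and continuity in Ref. 3. Problem (1) is the dual of a geometric program, whose derivatives under regularity conditions are studied in Ref. 4. The general theory surveyed by Bonnans and Shapiro (Ref. 5) gives, under growth and regularity conditions, a Lipschitz bound when the linearized problem is solvable and a square-root bound otherwise. That survey includes a semidefinite example of order $t^{2/3}$. Reference 6 gives a square-root bound, up to logarithms, for maximum entropy distributions, and Ref. 7 gives error bounds for the exponential cone. For problem (1), we replace such upper bounds by the exact exponent of each instance.

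Our levels are a form of facial reduction (Ref. 8). The loss of one square root per step is familiar from the error bounds of Refs. 9 and 10. The use of a linear program to govern the logarithms of vanishing variables is akin to Ref. 11.

## II. THE ORDER OF THE RESPONSE, MOTIVATION

For a feasible right-hand side $b'$, let $N(b')$ be the set of species that are positive in some feasible point. Some feasible point is positive on all of $N(b')$. By the theorem of the alternative, some vector is orthogonal to $a_j$ for $j\in N(b')$ and has positive product with every other column. For $b'=b$ we call this vector $\zeta$.

Call the species in $N=N(b)$ *native*. The others are *foreign* and form the set $T$. Let $L$ be the span of the native columns. If $b$ is interior to the cone $\{Ax:x\ge0\}$, then $T$ is empty and $L=\mathbb R^m$.

For data $(b',c')$ and $\pi\in\mathbb R^m$, put $y_j=\exp(a_j\cdot\pi-c'_j)$ for $j\in N(b')$, and $y_j=0$ otherwise. The optimality conditions are

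$$\sum_{j\in\varphi}y_j\le1\quad\text{for all }\varphi, \tag{2.1}$$

$$x_j=\bar x_\varphi y_j\quad\text{for all }\varphi\text{ and }j\in\varphi. \tag{2.2}$$

Indeed, under (2.1) the log-sum inequality gives $f(x)\ge b'\cdot\pi$ for feasible $x$, with equality exactly when (2.2) holds. The Kuhn–Tucker theorem (Ref. 12, Theorem 28.2), applied on $N(b')$, supplies a $\pi$ for which equality is attained. Thus the *multipliers* are the maximizers of $b'\cdot\pi$ subject to (2.1), and every multiplier satisfies (2.2) with every solution.

Let $\Pi$ be the set of multipliers in $L$ for $(b,c)$. It is compact, since each native $a_j\cdot\pi$ is bounded above and a positive combination of them, $b\cdot\pi$, is constant. Fix $\pi^*\in\Pi$, with associated numbers $y_j^*$, and write

$$g_\varphi(\pi)=\sum_{j\in\varphi\cap N}\exp(a_j\cdot\pi-c_j),\qquad v_\varphi=\sum_{j\in\varphi\cap N}y_j^*a_j .$$

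Call $\varphi$ *saturated* if $g_\varphi(\pi^*)=1$. Let $C$ be the convex cone generated by the $v_\varphi$ of the saturated phases.

We now assign *levels*. The phases with $\bar x^*_\varphi>0$ have level 0. Once the levels below $k$ are assigned, let $W_{k-1}$ be the span of the native columns of those phases. Consider all relations

$$\sum\nu_\varphi v_\varphi\in W_{k-1},\qquad \nu\ge0, \tag{3}$$

where the sum runs over the saturated phases not yet assigned. A phase has level $k$ if its coefficient is positive in some such relation. By adding relations we obtain one that is positive exactly on level $k$, and (3) will henceforth denote this one. Phases that are never assigned have level $\infty$. A species has the level of its phase.

Put $W_{-1}=\{0\}$, $W=\bigcup_k W_k$, and

$$U_k=W_{k-1}+\operatorname{span}\{v_\varphi:\varphi\text{ of level }k\},$$

so that $W_{k-1}\subseteq U_k\subseteq W_k$. By the Appendix, the levels and these spaces do not depend on $\pi^*$.

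Now replace $b$ by $b+td$, where $0\ne d\in L$. Choose $\pi^*$ to maximize $d\cdot\pi$ on $\Pi$. The Appendix shows that $d\in W+C$, so we may define

$$k(d)=\min\{k\ge0:\ d\in W_k+C\},\qquad \beta_k=\frac{2^k}{2^{k+1}-1}. \tag{4}$$

The following paragraph is motivation only.

Suppose the multiplier moves by $\varepsilon$ along $W_0$. This lowers $b\cdot\pi$ by about $\varepsilon^2$. Add the inequalities (2.1) of level 1 with the weights (3). Their linear terms cancel up to order $\varepsilon$, so curvature allows a motion of order $\varepsilon^{1/2}$ along $W_1$. Repeating the argument allows a motion of order

$$\varepsilon_i=\varepsilon^{2^{-i}}$$

along $W_i$. With $k=k(d)$, the gain in $td\cdot\pi$ is about $t\varepsilon_k$. Gain and loss balance when $t\varepsilon_k=\varepsilon^2$, that is, when $\varepsilon=t^{\beta_k}$.

Writing the motion as $\sum\varepsilon_iq_i$ and keeping leading terms leads to the convex program

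$$\begin{aligned}
\text{Max }\ & d\cdot q_k-H(q_0),\qquad H(q_0)=\tfrac12\sum_jx_j^*(a_j\cdot q_0)^2,\\
\text{s.t. }\ & q_i\in L,\quad q_i\perp U_i && (0\le i\le k),\\
& v_\varphi\cdot q_{i-1}+\tfrac12\sum_{j\in\varphi\cap N}y_j^*(a_j\cdot q_i)^2\le0 && (\varphi\text{ of level }i,\ 1\le i\le k),\\
& v_\varphi\cdot q_k\le0 && (\varphi\text{ saturated, of level}>k).
\end{aligned} \tag{5}$$

If $x^*>0$, then $k=0$ and the optimality conditions of (5) are linear equations with the matrix $R$ of Ref. 1, Sec. V.

## III. PROOF OF THE RESULTS OF SECTION II

Let $(b',c')$ be feasible data with $|b'-b|+|c'-c|=O(t)$, where $t>0$ is small. Let $x$ be any solution and $\pi$ any multiplier, with associated numbers $y_j$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds, with constants independent of $t$ and of these choices.

By Hoffman's theorem (Ref. 13), every point feasible for $b$ is within $O(t)$ of one feasible for $b'$. Hence $N\subseteq N(b')$ for small $t$. Also, every limit point of $x$ as $t\to0$ solves (1), so $x\to x^*$. Put

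$$\Delta=|x-x^*|+t,\qquad \Delta_k=\Delta^{2^{-k}},\qquad p=\pi-\pi^*,$$

$$u_j=\log(y_j/y_j^*)=a_j\cdot p-(c_j'-c_j)\quad(j\in N),\qquad s_\varphi=\sum_{j\in\varphi\cap T}y_j .$$

Multiplying $Ax=b'$ by $\zeta$ gives

$$\sum_{j\in T}x_j=\sum_\varphi\bar x_\varphi s_\varphi\lesssim t. \tag{6}$$

For a saturated phase, (2.1) can be written

$$v_\varphi\cdot p+\sum_{j\in\varphi\cap N}y_j^*(e^{u_j}-1-u_j)+s_\varphi\le\sum_{j\in\varphi\cap N}y_j^*(c_j'-c_j), \tag{7}$$

with equality if $\bar x_\varphi>0$.

**LEMMA 1.** The $u_j$ are bounded. For each finite $k\ge0$ and each fixed $a\in W_k$, we have $|a\cdot p|\lesssim\Delta_k$. If $\varphi$ has finite level $k\ge1$, then $s_\varphi+|v_\varphi\cdot p|\lesssim\Delta_{k-1}$.

*Proof.* A native species of level 0 has $x_j^*>0$ and $y_j=x_j/\bar x_\varphi$. Hence $|u_j|\lesssim|x-x^*|$, which settles $k=0$.

In particular $b\cdot p$ is bounded. Each native $a_j\cdot p$ is bounded above because $y_j\le1$, and $b$ is a positive combination of all the native columns. So all the $u_j$ are bounded.

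Assume the bound on $W_{k-1}$, and add the inequalities (7) of level $k$ with the weights (3). The first terms sum to $O(\Delta_{k-1})$, and the right sides to $O(t)$. Since $e^u-1-u\gtrsim u^2$ for bounded $u$, we get $u_j^2+s_\varphi\lesssim\Delta_{k-1}$ on level $k$. This proves the bound on $W_k$. Finally, each $v_\varphi\cdot p$ of level $k$ is at most $O(t)$, and their weighted sum is $O(\Delta_{k-1})$. So each is $O(\Delta_{k-1})$. Q.E.D.

Define

$$E=\sum_{\varphi\text{ saturated}}\bar x_\varphi\sum_{j\in\varphi\cap N}u_j^2,\qquad Z=\sum_{\varphi\text{ unsaturated}}\bar x_\varphi .$$

**LEMMA 2.** There is a constant $\gamma>0$ such that every phase satisfies

$$\sum_{j\in\varphi\cap N}(x_j-x_j^*)u_j\ \ge\ \gamma\,\bar x_\varphi\sum_{j\in\varphi\cap N}u_j^2+\bar x_\varphi\big(1-g_\varphi(\pi^*)\big)-(\bar x_\varphi-\bar x_\varphi^*)s_\varphi . \tag{8}$$

Moreover,

$$\Delta\lesssim t+\sqrt E+Z. \tag{9}$$

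*Proof.* Let sums run over $\varphi\cap N$. If $\bar x_\varphi>0$, then $\sum y_j^*e^{u_j}=1-s_\varphi$. So in all cases

$$\sum x_ju_j=\bar x_\varphi\Big[\sum y_j^*(u_je^{u_j}-e^{u_j}+1)+1-g_\varphi(\pi^*)-s_\varphi\Big].$$

Also $-\sum x_j^*u_j\ge\bar x_\varphi^*\sum y_j^*(1-e^{u_j})\ge\bar x_\varphi^*s_\varphi$. Since $ue^u-e^u+1\gtrsim u^2$ for bounded $u$, (8) follows.

For a native species of a saturated phase,

$$x_j-x_j^*=(\bar x_\varphi-\bar x_\varphi^*)y_j^*+\bar x_\varphi y_j^*(e^{u_j}-1), \tag{10}$$

and the last term is $O(\sqrt E)$. Every other species has $x_j^*=0$ and $x_j\lesssim t+Z$. Applying $A$ gives

$$\sum_{\varphi\text{ saturated}}(\bar x_\varphi-\bar x_\varphi^*)v_\varphi=O(t+\sqrt E+Z).$$

The coefficients are nonnegative off level 0, so Lemma A(i) bounds them by the same quantity. Now (10) gives (9). Q.E.D.

Call a feasible point of (5) *strict* if all its inequalities are strict. With the vectors $h_i$ of Lemma A(ii), the point $\eta(h_0,\dots,h_k)$ is strict for small $\eta>0$. By convexity, strict points are dense in the feasible set.

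**LEMMA 3.** Let $k\ge0$, let $q$ be a strict point of (5), and let $\delta>0$. There is $q_{-1}\in L$ such that $\pi_\varepsilon=\pi^*+\sum_{i=-1}^k\varepsilon_iq_i$ has the following properties for small $\varepsilon>0$:

(i) $b\cdot(\pi_\varepsilon-\pi^*)=-(H(q_0)+\delta)\varepsilon^2$.

(ii) $g_\varphi(\pi_\varepsilon)<1$ for all $\varphi$, and $1-g_\varphi(\pi_\varepsilon)\gtrsim\varepsilon_{i-1}$ if $\varphi$ has level $i\le k$.

*Proof.* The $v_\varphi$ of level 0 are linearly independent by Lemma A(i). So we may choose $q_{-1}$ with

$$v_\varphi\cdot q_{-1}+\tfrac12\sum_{j\in\varphi\cap N}y_j^*(a_j\cdot q_0)^2=-\delta\Big/\sum_jx_j^*\qquad(\varphi\text{ of level }0).$$

Since $b=\sum\bar x_\varphi^*v_\varphi\in U_0$ and $\varepsilon_{-1}=\varepsilon^2$, (i) holds.

Let $\varphi$ have level $i\le k$. Its native columns are orthogonal to $q_l$ for $l>i$, and $v_\varphi\cdot q_i=0$. As $\varepsilon_i^2=\varepsilon_{i-1}$, Taylor's formula gives

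$$g_\varphi(\pi_\varepsilon)-1=\varepsilon_{i-1}\Big[v_\varphi\cdot q_{i-1}+\tfrac12\sum_{j\in\varphi\cap N}y_j^*(a_j\cdot q_i)^2+o(1)\Big].$$

For a saturated phase of level above $k$, it gives $g_\varphi(\pi_\varepsilon)-1=\varepsilon_k[v_\varphi\cdot q_k+o(1)]$. Both brackets have negative limits. Unsaturated phases are covered by continuity. Q.E.D.

**THEOREM 4.** Let $0\ne d\in L$, let $\pi^*$ maximize $d\cdot\pi$ on $\Pi$, and let $k=k(d)$. Let $x$ be any solution for the data $(b+td,c)$. Then, as $t\to0^+$:

(i) $|x-x^*|\asymp t^{\beta_k}$.

(ii) Program (5) has an optimal solution. For any such solution $q$ and every native species $j$ of level 0,

$$\frac{x_j}{\bar x_\varphi}=y_j^*\big(1+t^{\beta_k}\,a_j\cdot q_0+o(t^{\beta_k})\big).$$

(iii) If the $v_\varphi$ of the saturated phases are linearly independent, then $(x-x^*)/t^{\beta_k}\to w$, where $w_j=x_j^*\,a_j\cdot q_0+\nu_\varphi y_j^*$ for $j\in\varphi$. The numbers $\nu_\varphi$ vanish on unsaturated phases. They are determined by $Aw=d$ if $k=0$, and by $Aw=0$ if $k\ge1$.

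*Proof.* For small $t$ the data are feasible and $N(b+td)=N$. Thus all $s_\varphi$ vanish, and we may take $\pi\in L$. Put $\varepsilon=t^{\beta_k}$, so that $t\varepsilon_k=\varepsilon^2$.

*Upper bound.* By (7), $v_\varphi\cdot p\le0$ for all saturated $\varphi$. Since $d\in W_k+C$, Lemma 1 gives $d\cdot p\lesssim\Delta_k$. Adding (8) over all phases, we obtain

$$0\le E+Z\lesssim t\,d\cdot p\lesssim t\Delta_k .$$

By (9), $\Delta^2\lesssim t\Delta_k$. Therefore

$$\Delta\lesssim\varepsilon,\qquad E+Z\lesssim\varepsilon^2,\qquad 0\le d\cdot p\lesssim\varepsilon_k. \tag{11}$$

*The limit program.* Let $D=(b+td)\cdot p$. The multiplier $\pi$ maximizes $(b+td)\cdot\pi$ subject to (2.1). So for every strict $q$ and every $\delta>0$, Lemma 3 gives

$$D\ge(b+td)\cdot(\pi_\varepsilon-\pi^*)=\varepsilon^2\big(d\cdot q_k-H(q_0)-\delta+o(1)\big).$$

Hence $\liminf D/\varepsilon^2$ is at least the supremum of (5).

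Now take any sequence $t\to0^+$. On level 0, (7) is an equality, so

$$v_\varphi\cdot p=-\tfrac12\sum_{j\in\varphi\cap N}y_j^*u_j^2+O(\varepsilon^3). \tag{12}$$

Together with Lemma 1, this shows that the orthogonal projection of $p$ on $U_i$ is $O(\varepsilon_{i-1})$ for every $i\ge0$. Pass to a subsequence along which, for $0\le i<k$, the projection of $p/\varepsilon_i$ on $U_{i+1}$ converges to a vector $q_i$.

To define $q_k$, let $\Lambda$ send a vector to its projection on $W_k$ and its product with $d$. The point $p/\varepsilon_k$ lies in the polyhedral cone

$$\{q\in L:\ v_\varphi\cdot q\le0\text{ for all saturated }\varphi\},$$

whose image under $\Lambda$ is closed. By Lemma 1 and (11), $\Lambda p/\varepsilon_k$ is bounded. Along a further subsequence it therefore converges to $\Lambda q_k$ for some $q_k$ in this cone.

Since $\varepsilon_{i-1}/\varepsilon_i\to0$, we have $q_i\perp U_i$ for $0\le i\le k$. For $\varphi$ of level $i$, $1\le i\le k$, divide (7) by $\varepsilon_{i-1}$ and pass to the limit. This gives the corresponding constraint of (5), so $q$ is feasible.

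By (12), $b\cdot p/\varepsilon^2\to-H(q_0)$. Thus $D/\varepsilon^2\to d\cdot q_k-H(q_0)$, and $q$ is optimal. The objective is strictly concave in the numbers $a_j\cdot q_0$ with $x_j^*>0$, so all optimal solutions share these numbers. As the sequence was arbitrary, $u_j/\varepsilon\to a_j\cdot q_0$ for these $j$. This proves (ii).

*Lower bound.* For $k=0$, use $A(x-x^*)=td$. Let $k\ge1$. Since $d\notin W_{k-1}+C$, Farkas' lemma gives $h\in L$ with

$$h\perp W_{k-1},\qquad v_\varphi\cdot h\le0\ \text{ for all saturated }\varphi,\qquad d\cdot h>0.$$

By (3), $h\perp U_k$. So $\eta(h_0,\dots,h_{k-1},h)$ is feasible in (5) for small $\eta>0$.

For $\rho>0$, the scaling $q_i\mapsto\rho^{2^{-i}}q_i$ preserves feasibility and turns the objective into $\rho^{2^{-k}}d\cdot q_k-\rho^2H(q_0)$. Taking $\rho$ small at the point just found shows that the optimal value is positive. Taking $\rho>1$ at an optimal point then shows that $H(q_0)>0$ there. With (ii) and (11), this proves (i).

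*The amounts.* On level 0, the last term of (10) is $\varepsilon x_j^*a_j\cdot q_0+o(\varepsilon)$. On the other saturated phases it is $O(\sqrt{\bar x_\varphi E})=o(\varepsilon)$. Also $Z=o(\varepsilon)$. Apply $A$ and divide by $\varepsilon$. Linear independence makes each $(\bar x_\varphi-\bar x_\varphi^*)/\varepsilon$ converge, which proves (iii). Q.E.D.

## IV. ARBITRARY CHANGES IN THE DATA

We now allow $c$ to change and foreign species to enter. In this section $\pi^*$ is a multiplier that saturates only the phases of finite level (Lemma A(iii)). Then $C\subseteq W$. Let $\kappa$ be the least $k\ge0$ with $W=W_k+C$.

Give each phase and species of level $k$ the weight $\omega=2^{-k}$, with $\omega=0$ on level $\infty$. Put

$$P=\{\lambda\in L^\perp:\ a_i\cdot\lambda\ge\omega(i)\text{ for all }i\in T\}.$$

This polyhedron contains a multiple of $\zeta$. For $j\in T$, linear programming duality gives

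$$\theta_j:=\min_{\lambda\in P}a_j\cdot\lambda=\max\Big\{\sum_{i\in T}\omega(i)\mu_i:\ \mu\ge0,\ \ a_j-\sum_{i\in T}\mu_ia_i\in L\Big\}. \tag{13}$$

Thus $\theta_j$ is the largest weighted number of moles of foreign species into which one mole of $j$ can be converted, when native species may be used freely. Let $T'$ be the set of foreign species of finite level at least 1, and define

$$\alpha=\min\Big\{\beta_\kappa,\ \min_{j\in T'}\frac{\theta_j}{2\omega(j)}\Big\}. \tag{14}$$

A minimum over the empty set is ignored. Given $x^*$ and a multiplier, the levels, $\kappa$, and the $\theta_j$ are all found by linear programming.

**THEOREM 5.** Every solution $x$ for feasible data with $|b'-b|+|c'-c|\le t$ satisfies $|x-x^*|\lesssim t^\alpha$ as $t\to0^+$. There is a feasible direction $d$ such that every solution for $(b+td,c)$ satisfies $|x-x^*|\asymp t^\alpha$.

*Proof of the upper bound.* If $a\in W$, then both $a$ and $-a$ lie in $W_\kappa+C$. So Lemma 1 and (7) give

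$$|a\cdot p|\lesssim\Delta_\kappa\ \ (a\in W\text{ fixed}),\qquad s_\varphi\lesssim\Delta_\kappa\ \ (\varphi\text{ of finite level}). \tag{15}$$

We first show that $Z\lesssim t$. Let $p'$ be the projection of $p$ on $L\cap W^\perp$. It is bounded by Lemma 1, and $a_j\cdot p'=u_j+o(1)$ for native $j$ by (15). Multiply $A(x-x^*)=b'-b$ by $p'$. Native species of finite level drop out, and foreign species contribute $O(t)$. Hence

$$\sum_{j\in N\text{ of level }\infty}x_j\big(u_j+o(1)\big)=O(t).$$

By (8) and (6), it follows that $\sum\bar x_\varphi(1-g_\varphi(\pi^*)-o(1))\lesssim t$, where the sum runs over level $\infty$. Thus $Z\lesssim t$.

Next let $M_k$ be the total amount in the phases of finite level at least $k$. Clearly $M_1\lesssim\Delta$. For $k\ge2$, multiply $A(x-x^*)=b'-b$ by $h_{k-1}$. The contributions are as follows.

- Native species of level at most $k-2$ contribute nothing.
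- Native species of level $k-1$ contribute $O(M_{k-1}\Delta_{k-1})$, by Lemma 1 and $v_\varphi\cdot h_{k-1}=0$.
- The native species of a phase of finite level at least $k$ contribute $\bar x_\varphi(v_\varphi\cdot h_{k-1}+o(1))$, where $v_\varphi\cdot h_{k-1}<0$.
- All other species contribute $O(t)$.

So $M_k\lesssim t+M_{k-1}\Delta_{k-1}$. By induction $M_k\lesssim t+\Delta^2/\Delta_{k-1}$, and hence

$$\bar x_\varphi\lesssim t+\Delta^{2-2\omega(\varphi)}\qquad(\varphi\text{ of finite level}\ge1). \tag{16}$$

Now add (8) over the phases of finite level. The left side is $r\cdot p+O(t\Delta)$, where $r$ is the sum of $(x_j-x_j^*)a_j$ over their native species. We have $r\in W$, and $|r|\lesssim t$ by (6) and $Z\lesssim t$. On level 0, $s_\varphi\lesssim t$ by (6). Thus (15) and (9) give

$$\Delta^2\lesssim t\Delta_\kappa+{\sum}'\bar x_\varphi s_\varphi, \tag{17}$$

where $\sum'$ runs over the phases of finite level at least 1. By (15) and (16), this yields

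$$\Delta^2\lesssim t\Delta_\kappa+\sum_{j\in T'}\Delta^{2-2\omega(j)}y_j. \tag{18}$$

It remains to bound the foreign $y_j$. From (17) and (6), $\Delta^2\lesssim t$. Hence

$$y_i\lesssim t^{\omega(i)}\qquad(i\in T). \tag{19}$$

This follows from (6) on level 0, from Lemma 1 on the other finite levels, and from (2.1) on level $\infty$.

Let $j\in T$ have $y_j>0$, and let $\mu$ be optimal in (13). Take a vector that is orthogonal to the columns in $N(b')$ and has positive product with the rest. It annihilates $L$ and $a_j$, so every $i$ with $\mu_i>0$ lies in $N(b')$. Since the projection of $\pi$ on $L$ is bounded,

$$\log y_j=\sum_{\mu_i>0}\mu_i\log y_i+O(1)\le\theta_j\log t+O(1).$$

So $y_j\lesssim t^{2\omega(j)\alpha}$ for $j\in T'$. One of the finitely many terms on the right of (18) is at least a fixed multiple of $\Delta^2$. If it is the first, then $\Delta\lesssim t^{\beta_\kappa}\le t^\alpha$. If it is any other, then again $\Delta\lesssim t^\alpha$.

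*Proof of the lower bound.* Suppose $\alpha=\beta_\kappa$. If $\kappa=0$, take $d=b$. Otherwise take $d\in W$ outside $W_{\kappa-1}+C$. By Lemma A(iii), $d\cdot\pi$ is constant on $\Pi$. So Theorem 4 applies with $k(d)=\kappa$.

For the other case we need an inequality valid on any feasible ray $(b+td,c)$. Let $\lambda\in P$. Apply Lemma 3 with $k$ the last nonempty finite level and $\varepsilon=\sqrt t$. Then $1-g_\varphi(\pi_\varepsilon)\gtrsim t^{\omega(\varphi)}$ for all $\varphi$. Put

$$\tilde\pi=\pi_\varepsilon+\lambda\log t-M\zeta .$$

The last two terms do not affect native species. If the constant $M$ is large, each foreign $\exp(a_i\cdot\tilde\pi-c_i)$ is at most a small multiple of $t^{\omega(i)}$. So $\tilde\pi$ satisfies (2.1), and

$$(b+td)\cdot\pi\ge(b+td)\cdot\tilde\pi\ge b\cdot\pi^*+(d\cdot\lambda)\,t\log t-O(t).$$

Also $b\cdot\pi\le b\cdot\pi^*$, because $\pi$ satisfies (2.1) on $N$. Therefore

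$$d\cdot\pi\ge(d\cdot\lambda)\log t-O(1). \tag{20}$$

Now suppose $\alpha=\theta_j/(2\omega(j))<\beta_\kappa$ with $j\in T'$. Take $d=a_j$, and take $\lambda$ optimal in (13). Then (20) gives $y_j\gtrsim t^{\theta_j}$, while Lemma 1 gives $y_j\lesssim\Delta^{2\omega(j)}$. Thus $\Delta\gtrsim t^\alpha$. Since $\alpha<1$, also $|x-x^*|\gtrsim t^\alpha$. Q.E.D.

In particular, a Lipschitz bound holds at $(b,c)$ if and only if $\kappa=0$ and $\theta_j\ge2\omega(j)$ for all $j\in T'$.

If the columns of the species present span $L$, then $\kappa=0$. Whenever $\kappa=0$, one linear program gives the exponent in almost every feasible direction.

**COROLLARY 6.** Let $\kappa=0$ and $d\notin L$, and suppose that $d\cdot\lambda$ has a unique minimizer $\lambda$ on $P$. Then the solutions for $(b+td,c)$ satisfy $|x-x^*|\asymp t^{\alpha(d)}$, where

$$\alpha(d)=\min\Big\{1,\ \min_{j\in T'}\frac{a_j\cdot\lambda}{2\omega(j)}\Big\}.$$

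*Proof.* Let $I$ index the constraints of $P$ active at $\lambda$. By uniqueness, the $a_i$ with $i\in I$ span $\mathbb R^m$ modulo $L$, and $d$ is a strictly positive combination of them modulo $L$. So $b+td$ is interior to the feasible cone for small $t$.

By (19) and (20), $a_i\cdot\pi=\omega(i)\log t+O(1)$ for $i\in I$. Hence $y_j\asymp t^{a_j\cdot\lambda}$ for all $j\in T$. The upper bound now follows from (18). The lower bound follows from Lemma 1 if $\alpha(d)<1$, and from $A(x-x^*)=td$ otherwise. Q.E.D.

For other directions outside $L$, we have the bound of Theorem 5 but no general formula for the individual exponent.

## V. THE EXPONENTS THAT OCCUR

**THEOREM 7.** (i) Among problems with $m\ge2$ constraints and no foreign species, the values of $\alpha$ are exactly $\beta_0,\beta_1,\dots,\beta_{m-2}$.

(ii) When foreign species are allowed, the values of $\alpha$ are exactly the numbers in $[1/2,1]$. All of them occur with $m=3$.

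*Proof of (i).* Here $\alpha=\beta_\kappa$. Suppose $\kappa\ge1$. If $W_k=W_{k-1}$ for some $k\ge1$, then level $k+1$ is empty and $W=W_{k-1}$. So $W_0\subsetneq\dots\subsetneq W_\kappa$. The vector (3) of level 1 lies in $W_0$ and has negative product with $h_0$, whereas $b\cdot h_0=0$. Hence $\dim W_0\ge2$, and $\kappa\le m-2$.

Conversely, let $S,X,Y_1,\dots,Y_k$ be the unit vectors of $\mathbb R^{k+2}$, and put $Y_0=0$. Take $c=0$, $b=S+X$, and phases with the columns

$$\varphi_0:\ S,\ X;\qquad\qquad \varphi_i:\ X+Y_{i-1}+Y_i,\ \ X+Y_{i-1}-Y_i\quad(1\le i\le k).$$

The vector $\zeta$ must annihilate $S$ and $X$, and then $Y_1,\dots,Y_k$ in turn. So every species is native.

Let $\pi^*=-(\log2)(S+X)$. Then every $y_j^*$ equals $1/2$ and every phase is saturated. One mole each of $S$ and $X$ in $\varphi_0$ satisfies (2.2). This solution is unique, because $v_0=(S+X)/2$ and the $v_i=X+Y_{i-1}$ are linearly independent.

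By induction, $\varphi_i$ has level $i$ and $W_i=\operatorname{span}(S,X,Y_1,\dots,Y_i)$. For $k\ge1$ we have $C\subseteq W_{k-1}$, so $\kappa=k$. The same is trivially true for $k=0$. To reach $m$ constraints, add $m-k-2$ unit vectors, each as a one-species phase, and add them to $b$.

*Proof of (ii).* We have $1/2<\beta_\kappa\le1$ and $\theta_j\ge\omega(j)$, so $1/2\le\alpha\le1$.

Given $\rho\in[1/2,1]$, take unit vectors $S,X,Y$, let $b=S+X$, and take the phases

$$\varphi_0:\ S,\ X,\ Y;\qquad\qquad\varphi_1:\ X,\ \rho Y.$$

Let $c_j=-\log2$ for the species $X$ of $\varphi_1$, and $c_j=0$ otherwise. The same $\pi^*$ and $x^*$ as above are optimal, and $x^*$ is unique. The phase $\varphi_1$ has level 1, and $\kappa=0$. The polyhedron $P$ is given by $\lambda\ge1$ and $\rho\lambda\ge1/2$. So the species $\rho Y$ has $\theta=\rho$, and $\alpha=\rho$. Q.E.D.

The example in the Preface is the case $k=1$ of the first construction, with $d=X+Y_1$. Write $\xi=S\cdot q_0=-X\cdot q_0$ and $q_1=\tau Y_1$. Program (5) becomes

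$$\text{Max }\ \tau-\xi^2,\qquad\text{s.t. }\ \tau^2/2\le\xi .$$

Its solution is $\tau=1$, $\xi=1/2$. Theorem 4(iii) then gives $t^{2/3}(1+o(1))$ moles of gas.

## APPENDIX: LEVELS AND MULTIPLIERS

**LEMMA A.** Let $\pi^*\in\Pi$ be arbitrary.

(i) If $\nu$ is indexed by the saturated phases and is nonnegative off level 0, then $|\nu|\lesssim|\sum\nu_\varphi v_\varphi|$.

(ii) For every $k\ge0$ there is $h_k\in L$, orthogonal to $U_k$, with $v_\varphi\cdot h_k<0$ for every saturated $\varphi$ of level greater than $k$, including level $\infty$.

(iii) Any two elements of $\Pi$ differ by a vector orthogonal to $W$. They give the same levels, and the same $v_\varphi$ on finite levels. Some element of $\Pi$ saturates only the phases of finite level.

(iv) If $d\in L$ and $\pi^*$ maximizes $d\cdot\pi$ on $\Pi$, then $d\in W+C$.

*Proof of (i).* Suppose $\sum\nu_\varphi v_\varphi=0$, and extend $\nu$ by zero to the unsaturated phases. For small $\eta>0$, the point with components $x_j^*+\eta\nu_\varphi y_j^*$ is feasible and satisfies (2.2). Uniqueness of $x^*$ forces $\nu=0$. The bound follows by homogeneity and compactness.

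*Proof of (ii).* If no such $h_k$ exists, Gordan's theorem gives a nontrivial nonnegative combination of the saturated $v_\varphi$ of level greater than $k$ that lies in $U_k$. For $k=0$ this contradicts (i). For $k\ge1$, add a combination of the $v_\varphi$ of level $k$ to bring it into $W_{k-1}$. Then add a large multiple of (3) to make all coefficients nonnegative. The resulting relation assigns level $k$ to a phase of higher level, a contradiction.

*Proof of (iii).* Let $\pi\in\Pi$ and $p=\pi-\pi^*$. By (2.2), $p\perp W_0$. If $p\perp W_{k-1}$, add the inequalities $g_\varphi(\pi)\le1$ of level $k$ with the weights (3). This gives

$$\sum_\varphi\nu_\varphi\sum_{j\in\varphi\cap N}y_j^*\big(e^{a_j\cdot p}-1-a_j\cdot p\big)\le0,$$

so $p\perp W_k$. Hence $p\perp W$, and the phases of finite level for $\pi^*$ are saturated at $\pi$ with the same $v_\varphi$.

If the two multipliers give the same levels below $k$, then relation (3) for either one is also a relation for the other. So they give the same level $k$, and by induction the same levels.

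Let $h_\infty$ denote $h_k$ for some $k$ beyond the last nonempty finite level. Then $h_\infty\perp W$. For small $\eta>0$, the point $\pi^*+\eta h_\infty$ satisfies (2.1) and (2.2), and leaves every phase of level $\infty$ unsaturated.

*Proof of (iv).* Otherwise Farkas' lemma gives $h\in L$ with $h\perp W$, with $v_\varphi\cdot h\le0$ for all saturated $\varphi$, and with $d\cdot h>0$. Adding a small positive multiple of $h_\infty$ keeps these properties and makes the inequalities strict on level $\infty$. Then $\pi^*+\eta h\in\Pi$ for small $\eta>0$, contrary to the choice of $\pi^*$. Q.E.D.

## REFERENCES

1. Bigelow, J. H., and N. Z. Shapiro, *Implicit Function Theorems for Optimization Problems and for Systems of Inequalities*, The Rand Corporation, R-1036-PR, April 1974.
2. Shapiro, N. Z., and L. S. Shapley, "Mass Action Laws and the Gibbs Free Energy Function," *J. Soc. Indust. Appl. Math.*, Vol. 13, 1965, pp. 353–375.
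3. Dantzig, G. B., J. Folkman, and N. Z. Shapiro, "On the Continuity of the Minimum Set of a Continuous Function," *J. Math. Anal. Appl.*, Vol. 17, 1967, pp. 519–548.
4. Kyparisis, J., "Sensitivity Analysis in Posynomial Geometric Programming," *J. Optim. Theory Appl.*, Vol. 57, 1988, pp. 85–121.
5. Bonnans, J. F., and A. Shapiro, "Optimization Problems with Perturbations: A Guided Tour," *SIAM Review*, Vol. 40, 1998, pp. 228–264.
6. Straszak, D., and N. K. Vishnoi, "Maximum Entropy Distributions: Bit Complexity and Stability," arXiv:1711.02036.
7. Lindstrom, S. B., B. F. Lourenço, and T. K. Pong, "Error Bounds, Facial Residual Functions and Applications to the Exponential Cone," arXiv:2010.16391.
8. Borwein, J. M., and H. Wolkowicz, "Regularizing the Abstract Convex Program," *J. Math. Anal. Appl.*, Vol. 83, 1981, pp. 495–530.
9. Wang, T., and J.-S. Pang, "Global Error Bounds for Convex Quadratic Inequality Systems," *Optimization*, Vol. 31, 1994, pp. 1–12.
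10. Sturm, J. F., "Error Bounds for Linear Matrix Inequalities," *SIAM J. Optim.*, Vol. 10, 2000, pp. 1228–1248.
11. Cominetti, R., and J. San Martín, "Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming," *Math. Programming*, Vol. 67, 1994, pp. 169–187.
12. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.
13. Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards*, Vol. 49, 1952, pp. 263–265.
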